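# The sharp threshold for tensor completion using t-SVD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the completion of an $n_1\times n_2\times n_3$ tensor from randomly sampled entries by minimizing the tensor nuclear norm of the t-SVD. Existing guarantees are sufficient conditions that hold up to constants and logarithms. We determine the exact sampling threshold for every multi-rank bounded away from full rank, when the singular vectors of the Fourier slices are uniformly distributed. With high probability, recovery is exact above the threshold and fails below it, and the transition has polynomially small width. The sides $n_1,n_2$ are comparable, and $n_3$ ranges from $1$ to any fixed power of them. The threshold is given by a finite-dimensional formula that couples the Marchenko–Pastur law with the leverage scores of a sampled Fourier matrix. In general it differs from the threshold for Gaussian measurements. We also determine the best threshold attainable by weighting the Fourier slices.

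## 1 Introduction

Multidimensional arrays, or tensors, such as videos and seismic volumes, are often observed only in part. The t-SVD [3] factors a third-order tensor by taking a Fourier transform along its tubes and a matrix SVD of each resulting slice. The ranks of these slices form the *multi-rank*, and their maximum is the *tubal rank*. The sum of their nuclear norms is the tensor nuclear norm (TNN).

Zhang, Ely, Aeron, Hao and Kilmer [2] proposed completing a tensor by minimizing the TNN. They asked for necessary and sufficient conditions under which this recovers a tensor of low multi-rank. Zhang and Aeron [1] gave a sufficient condition in terms of the tubal rank, and their simulations display a boundary between success and failure.

In this paper we find that boundary for the tensor version of the random orthogonal model [4]. If all Fourier slices have the same rank, it is the curve known for matrix recovery from Gaussian measurements. In applications the ranks vary with the frequency, and then the Gaussian prediction can be wrong by an arbitrarily large factor. The correct threshold depends on how well a random set of positions in one tube separates the frequencies from each other.

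### 1.1 Related Work

Table 1 compares the results.

| Source | Sampling method | Rank parameter | Conclusion |
|---|---|---|---|
| [1] | Random entries | Tubal rank | Sufficient, up to constants and logarithms |
| [7] | Random entries | Multi-rank | Sufficient, up to constants and logarithms |
| [8], [9] | Random entries | Matrix rank | Optimal order |
| [6] | Gaussian | Tubal rank | $3r(n_1+n_2-r)n_3+1$ suffice |
| [10], [11] | Gaussian | Matrix rank | Exact threshold |
| This paper | Random entries | Multi-rank | Exact threshold |

*Table 1. Guarantees for nuclear norm minimization.*

#### 1.1.1 Completion under incoherence

The guarantees in [1], [7] extend the dual certificate method of matrix completion [4], [5]. For matrices, the optimal order $\mu rn\log n$ at incoherence $\mu$ was recently reached in [8], [9]. These theorems cover every incoherent input, which ours does not. They do not locate the transition, and they are vacuous when the ranks are proportional to the side length.

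#### 1.1.2 Exact thresholds and universality

For Gaussian measurements the threshold is the statistical dimension of the descent cone [11]. For the matrix nuclear norm it is computed in [10], [12]. Universality theorems carry Gaussian or rotation-invariant predictions over to measurements with independent entries [13], and to structured measurements with entrywise penalties [14], [15]. Section 5 shows that the Gaussian prediction does not extend to our problem.

#### 1.1.3 Methods

The effective noise in Appendix A has the form used in expectation consistent inference [16] and orthogonal message passing [17]. Resampling one observation of a convex program is the leave-one-out method [18]. The final correction uses independent batches, as in the golfing scheme [5]; see also [19]. The description of leverage scores by a base polytope goes back to Barthe [20]. Our main technical step shows that the part of each tube which depends on its own sampling pattern acts as Gaussian noise, with errors that do not grow with $n_3$.

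### 1.2 Organization of the paper

Section 2 fixes notation and Section 3 states the two theorems. Section 4 derives them from propositions and lemmas that are proved in the appendices. Section 5 evaluates the threshold in examples, and Section 6 concludes.

## 2 Notations and preliminaries

Tensors are real, of size $n_1\times n_2\times n_3$ with $n_1\le n_2$. We put
$$n=n_2,\qquad k=n_3,\qquad m=n_1n_2,\qquad \kappa=n_1/n_2 .$$
The $m$ tubes of $X$ are $X_x\in\mathbb R^k$, and a $k\times k$ matrix acts on a tensor tube by tube. We write $|X|$ for the Frobenius norm and $\|X\|_1,\|X\|_\infty$ for the entrywise norms. For matrices and operators, $\|\cdot\|$ is the operator norm.

**Definition 2.1 (Fourier slices).** Let $F$ be the unitary Fourier matrix of $\mathbb Z_k$. The frontal slices of $FX$ are $\widehat X_\omega$, $\omega\in\mathbb Z_k$. Vectors indexed by frequency are assumed even, $v_\omega=v_{-\omega}$, and operations on them are entrywise. We write $\operatorname{avg}v=k^{-1}\sum_\omega v_\omega$ and $\operatorname{circ}(v)=F^*\operatorname{diag}(v)F$.

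**Definition 2.2 (Weighted tensor nuclear norm).** For weights $w>0$, the norm and its dual are
$$N(X)=\sqrt n\sum_\omega w_\omega\|\widehat X_\omega\|_*,\qquad \|X\|_\circ=\max_\omega\frac{\|\widehat X_\omega\|}{w_\omega\sqrt n}.$$
For $w\equiv1$, $N$ is a constant multiple of the TNN.

**Definition 2.3 (Random orthogonal model).** A tensor $\mathcal M$ of multi-rank $(r_\omega)$ follows this model if $\widehat{\mathcal M}_\omega=U_\omega\Sigma_\omega V_\omega^*$, where $U_\omega,V_\omega$ are uniformly distributed orthonormal $r_\omega$-frames. They are real if $\omega=-\omega$ and complex otherwise, and they are independent apart from conjugate symmetry. The positive singular values are arbitrary.

**Definition 2.4 (Subgradients).** Let $E$ have slices $\sqrt n\,U_\omega V_\omega^*$, and let $E_w=\operatorname{circ}(w)E$. Let $X^\perp$ have slices $(I-U_\omega U_\omega^*)\widehat X_\omega(I-V_\omega V_\omega^*)$. The subdifferential of $N$, both at $\mathcal M$ and at $E$, is
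$$K=\{E_w+W:\ W=W^\perp,\ \|W\|_\circ\le1\}.$$
In particular,
$$N(\mathcal M+h)\ge N(\mathcal M)+\langle E_w,h\rangle+N(h^\perp).\tag{1}$$

**Definition 2.5 (Slice functions).** For $\rho\in[0,1)$, let $s\ge0$ be such that $s^2/(1-\kappa\rho)$ has the Marchenko–Pastur law of mean $1$ and ratio $\kappa(1-\rho)/(1-\kappa\rho)$. For $\sigma\ge0$ put
$$a(\sigma)=(1-\rho)\,\mathbb E[s\min(\sigma s,1)],\qquad \nu(\sigma)=\rho+(1-\rho)\,\mathbb E[\min(\sigma s,1)^2],$$
and $b=\sqrt{\nu-a^2}$. With $\tau=1-(1-\rho)(1-\kappa\rho)$, put
$$\delta(\rho)=\inf_{\sigma>0}\frac{b^2}{\nu}=\inf_{\lambda\ge0}\left\{\tau+\rho\lambda^2+(1-\rho)\mathbb E(s-\lambda)_+^2\right\}.$$
This is the Gaussian threshold for one matrix [10], [12]. A subscript $\omega$ means that $\rho=\rho_\omega:=r_\omega/n_1$.

Since $s\le1+\sqrt\kappa$, we have
$$a=(1-\tau)\sigma,\qquad b^2=\rho+\frac{\tau}{1-\tau}\,a^2\qquad\text{for }\sigma\le\frac1{1+\sqrt\kappa}.\tag{2}$$

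**Definition 2.6 (Leverage of a frequency).** Let $S\subset\mathbb Z_k$ contain each position independently with probability $p>0$, and let $F_S$ consist of the columns of $F$ in $S$. For $v>0$, let $\ell_\omega(v,p)\in(0,1]$ be the expected $\omega$-th diagonal entry of the orthogonal projection onto the range of $\operatorname{diag}(\sqrt v)F_S$.

## 3 Main Result

### 3.1 Tensor Completion with Random Sampling

Let $\Omega$ contain each entry independently with probability $p$. We study the program
$$\min_X\ N(X)\quad\text{subject to}\quad X=\mathcal M\ \text{ on }\Omega.\tag{3}$$

**Definition 3.1 (Threshold).** Let $p_*$ be the infimum of those $p\in(0,1]$ for which some vector $\sigma\ge0$ satisfies
$$\sum_\omega v_\omega w_\omega^2\left(\frac{b_\omega(\sigma_\omega)^2}{\ell_\omega(v,p)}-\nu_\omega(\sigma_\omega)\right)\le0\qquad\text{for all }v>0.\tag{4}$$

The condition holds at $p=1$. The number $p_*$ depends only on $\kappa$, the rank fractions and the weights.

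**Theorem 3.1.** *There is an absolute constant $c>0$ with the following property. Fix $\gamma\in(0,1)$ and let $n\ge n_0(\gamma)$. Suppose that $\mathcal M$ follows the random orthogonal model and that*
$$n_1\ge\gamma n,\qquad n_3\le n^{1/\gamma},\qquad r_\omega\le(1-\gamma)n_1,\qquad n^{-c}\le w_\omega\le1 .$$

1. *If $p\ge p_*+4n^{-c}$, then $\mathcal M$ is the unique minimizer of (3) with probability at least $1-2n^{-c}$.*
2. *If $p<p_*-2n^{-c}$, then $\mathcal M$ is not a minimizer of (3) with probability at least $1-n^{-1}$.*

Condition (4) has a simple meaning. A dual certificate must lie in $K$ and be supported on $\Omega$. Each of its tubes splits into a part independent of that tube's sampling pattern and a sampling noise. At frequency $\omega$, the set $K$ can absorb noise of size $w_\omega a_\omega$ if the independent part has size $w_\omega b_\omega$. Condition (4) says that the sampling produces no more noise than this.

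### 3.2 Tensor Completion with Optimal Weights

The minimization of $p_*$ over the weights can be done in closed form. For a set $A$ of frequencies, let
$$\operatorname{rk}_p(A)=\mathbb E\operatorname{rank}F_{A,S},$$
where $F_{A,S}$ is the submatrix of $F$ with rows in $A$ and columns in $S$.

**Theorem 3.2.** *The infimum of $p_*$ over all positive weights is the least $p$ such that*
$$\sum_{\omega\in A}\delta(\rho_\omega)\le\operatorname{rk}_p(A)\qquad\text{for every }A=-A\subset\mathbb Z_k.\tag{5}$$

The left side is the Gaussian cost of the slices in $A$. The right side is the number of independent equations that an average tube provides about them. For fixed $k$, $\kappa$ and rank fractions, nearly optimal weights do not depend on $n$, so Theorem 3.1 applies to them.

If $k$ is prime, all minors of $F$ are nonzero by Chebotarëv's theorem, and $\operatorname{rk}_p(A)=\mathbb E\min(|A|,|S|)$. If $k$ is composite, subgroups of frequencies give stricter conditions.

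## 4 Proof of the main results

Put
$$q=n^{-c},\qquad\varepsilon=q^{100},\qquad\zeta=\gamma^8q^5/3200 .$$
The letter $L$ denotes a power of $1/\varepsilon$ with an absolute exponent, which may grow from line to line. A quantity is *negligible* if it is at most $Ln^{-c'}$ in absolute value, for an absolute $c'>0$. These exponents do not depend on $c$. We choose $c$ so small that the finitely many negligible bounds below are $o(\varepsilon)$.

For random tensors let $(X,Y)_\omega=m^{-1}\mathbb E\operatorname{Re}\operatorname{tr}\widehat X_\omega^*\widehat Y_\omega$ and $\|X\|_\omega^2=(X,X)_\omega$. For a random vector $z\in\mathbb R^k$ let $\|z\|_\omega^2=\mathbb E|(Fz)_\omega|^2$. Let $Z,Z_0$ be independent standard Gaussian tensors, independent of $E$. Define
$$\alpha^Z_\omega(X)=(X,Z)_\omega,\qquad\beta^Z_\omega(X)=\|X-\alpha_\omega^Z(X)Z\|_\omega .$$

Call a pair $(\alpha,\beta)$ of nonnegative vectors *$p$-admissible* if
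$$\sum_\omega v_\omega\left(\frac1{\ell_\omega(v,p)}-1\right)\beta_\omega^2\le\sum_\omega v_\omega\alpha_\omega^2\qquad\text{for all }v>0 .$$
Thus (4) says that $(wa,wb)$ is $p$-admissible. Let $P_S$ be the coordinate projection onto $S$. A family of real $k\times k$ matrices $M_S$ is *unbiased* if $P_SM_S=M_S$ and $\mathbb EM_S=I$.

**Lemma 4.1.** *Let $z$ be independent of $S$, with $\mathbb Ezz^\top=\operatorname{circ}(\beta^2)$. Then $(\alpha,\beta)$ is $p$-admissible if and only if some random vector $y$ supported on $S$ satisfies $\mathbb E[y\mid z]=z$ and $\|y-z\|_\omega\le\alpha_\omega$ for all $\omega$. One can take $y=M_Sz$ for an unbiased family. Moreover, for each $v>0$ some unbiased family satisfies $\mathbb E M_S^\top\operatorname{circ}(v)M_S=\operatorname{circ}(v/\ell)$.*

Admissibility is therefore preserved when $p$ or $\alpha$ increases, or when $\beta$ decreases.

**Lemma 4.2.** *The following hold up to negligible errors, uniformly in $\omega$ and $\sigma$.*

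1. *For every $\sigma$ there is a random $Y\in K$ with $\alpha^Z(Y)=wa(\sigma)$ and $\beta^Z(Y)=wb(\sigma)$.*
2. *For every random $Y\in K$ there is $\sigma$ with $\alpha^Z(Y)\le wa(\sigma)$ and $\beta^Z(Y)\ge wb(\sigma)$.*

**Lemma 4.3.** *Let $p\le1-q$ and let $(\alpha,\beta)$ be $p$-admissible. Suppose that $\alpha\le wa(\sigma)+e$ and $\beta\ge wb(\sigma)-e$, where $e\ge0$ and $\operatorname{avg}e^2\le\zeta^2$. Then $(wa(\sigma')-\zeta,\ wb(\sigma')+\zeta)$ is nonnegative and $(p+q)$-admissible for some $\sigma'$.*

We next introduce a smooth version of (3), with parameters $p_0\le1-q$ and $\eta\in[0,1]$. Attach a new standard Gaussian $g_{xt}$ to each entry, and let $u_{xt}\in[0,1]$ be its image under the normal distribution function. Put
$$\Omega^-=\{u\le p_0\},\qquad\Omega^+=\{u\le p_0+q\}.$$
Let $D$ be the diagonal operator that equals $1/\varepsilon$ on $\Omega^-$, vanishes off $\Omega^+$, and interpolates linearly in $u_{xt}$ in between. Define
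$$N_\varepsilon(X)=\sqrt n\sum_\omega w_\omega\operatorname{tr}\big(\varepsilon^2nI+\widehat X_\omega\widehat X_\omega^*\big)^{1/2},$$
$$f(X)=N_\varepsilon(E+X)-n\sum_\omega w_\omega r_\omega+\eta\langle E_w+Z_0,X\rangle+\frac\varepsilon2|X|^2,$$
$$\Theta(X)=\frac{\langle\nabla f(X),X\rangle-f(X)}{km}.$$
The constant subtracted in $f$ is $N(E)$. Since $N_\varepsilon\ge N$,
$$f(X)\ge\langle Y+\eta(E_w+Z_0),X\rangle\qquad\text{for all }Y\in K.\tag{6}$$
Let $H$ minimize $f(X)+\frac12\langle X,DX\rangle$. Then $\nabla f(H)=-DH$ is supported on $\Omega^+$. The next lemma shows that it is an approximate certificate when $\Theta(H)$ is small.

**Lemma 4.4.** *Put $A=\nabla N_\varepsilon(E+X)$ and $R(X)=A-A^\perp-E_w+\varepsilon X$. Then*
$$\nabla f(X)-\eta(E_w+Z_0)-R(X)\in K,\qquad|R(X)|^2\le8km\,(\Theta(X)+\varepsilon).$$

Let $\mathbb E_x$ average over the variables $g_{xt}$ of the tube $x$, and put $\Delta_x=I-\mathbb E_x$. For $X=H$ or $X=\nabla f(H)$, define
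$$\alpha_\omega(X)=\|\Delta_xX_x\|_\omega,\qquad\beta_\omega(X)=\|\mathbb E_xX_x\|_\omega .$$
The construction is invariant in law under permutations of rows and columns and under cyclic shifts of the third index. Hence these numbers do not depend on $x$, and $\mathbb E_xX_x$ has a circulant second moment matrix.

**Proposition 4.1.** *There is a random tensor $H'$, a function of $(E,Z_0,Z)$, with the following properties.*

1. *The numbers $(\mathbb Ef(H)-\mathbb Ef(H'))/(km)$ and $\mathbb E\Theta(H)-\mathbb E\Theta(H')$ are negligible.*
2. *Let $(X,X')$ be $(H,H')$ or $(\nabla f(H),\nabla f(H'))$. Then $\|X'\|_\omega\le L$, $\alpha^Z(X')\ge0$, and*
$$\alpha^Z(X')\ge\alpha(X)-e,\qquad\beta^Z(X')\le\beta(X)+e,$$
*where $\operatorname{avg}e^2$ is negligible.*

*Moreover, $\mathbb P(|\Theta(H)-\mathbb E\Theta(H)|>\varepsilon)<1/n$.*

**Proposition 4.2.** *Suppose that $\eta=\zeta/2$ and $\mathbb E\Theta(H)\le2\varepsilon$. If $p\ge p_0+2q$, then $\mathcal M$ is the unique minimizer of (3) with probability at least $1-2q$.*

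**Proof of Theorem 3.1, Part 1.** Take $p_0=p_*+2q$ and $\eta=\zeta/2$. Condition (4) holds at $p_*+q$. Lemma 4.3 then gives $\sigma$ such that
$$(\bar a,\bar b)=(wa(\sigma)-\zeta,\ wb(\sigma)+\zeta)$$
is $p_0$-admissible. Write $\alpha=\alpha(H)$ and $\beta=\beta(H)$.

Let $z=\operatorname{circ}(\bar b/\beta)\,\mathbb E_xH_x$, with multiplier zero where $\beta_\omega=0$. Let $S$ be the part of $\Omega^-$ in the tube $x$. Lemma 4.1 gives $y=M_Sz$ with $\mathbb E_xy=z$ and $\|y-z\|_\omega\le\bar a_\omega$. Therefore
$$\mathbb E\langle y,H_x\rangle=\mathbb E\langle z,\mathbb E_xH_x\rangle+\mathbb E\langle y-z,\Delta_xH_x\rangle\ge k\operatorname{avg}(\bar b\beta-\bar a\alpha).$$
Since $D=1/\varepsilon$ on $S$, we have $\langle y,H_x\rangle\le\langle H_x,D_xH_x\rangle+\varepsilon|y|^2/4$. Also $\mathbb E|y|^2\le4k$. Hence
$$\frac{\mathbb E\langle H,DH\rangle}{km}\ge\operatorname{avg}(\bar b\beta-\bar a\alpha)-\varepsilon.\tag{7}$$

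Now take $Y$ from Lemma 4.2(1), and write $\alpha'=\alpha^Z(H')$ and $\beta'=\beta^Z(H')$. Decomposing along $Z$ gives
$$(Y,H')_\omega\ge\alpha^Z_\omega(Y)\,\alpha'_\omega-\beta^Z_\omega(Y)\,\beta'_\omega .$$
Also $\eta|(E_w+Z_0,H')_\omega|\le\zeta(\alpha'_\omega+\beta'_\omega)$. By (6) and Proposition 4.1,
$$\frac{\mathbb Ef(H)}{km}\ge\operatorname{avg}(\bar a\alpha'-\bar b\beta')-o(\varepsilon)\ge\operatorname{avg}(\bar a\alpha-\bar b\beta)-\varepsilon.\tag{8}$$
The left sides of (7) and (8) add up to $-\mathbb E\Theta(H)$. Thus $\mathbb E\Theta(H)\le2\varepsilon$, and Proposition 4.2 applies.

**Part 2.** Take $p_0=p$, $\eta=0$ and $\Omega=\Omega^-$. Suppose that $\mathcal M$ is a minimizer with probability at least $1/n$. On that event some $Y\in K$ is supported on $\Omega$. Since $|Y|^2\le km$, (6) gives
$$f(H)\ge\langle Y,H\rangle\ge-\langle H,DH\rangle-\varepsilon km/4,$$
that is, $\Theta(H)\le\varepsilon/4$. Proposition 4.1 now gives $\mathbb E\Theta(H)\le2\varepsilon$ and $\mathbb E\Theta(H')\le3\varepsilon$. By Lemma 4.4,
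$$Y'=\nabla f(H')-R(H')\in K,\qquad\operatorname{avg}\|R(H')\|_\omega^2\le32\varepsilon .$$

Let $\alpha=\alpha(\nabla f(H))$ and $\beta=\beta(\nabla f(H))$. Since $\nabla f(H)$ is supported on $\Omega^+$, Lemma 4.1 shows that $(\alpha,\beta)$ is $(p+q)$-admissible. The functionals $\alpha^Z_\omega,\beta_\omega^Z$ are 1-Lipschitz for $\|\cdot\|_\omega$. Hence Proposition 4.1(2) and Lemma 4.2(2), applied to $Y'$, give $\sigma$ with
$$\alpha\le wa(\sigma)+e,\qquad\beta\ge wb(\sigma)-e,\qquad\operatorname{avg}e^2=O(\varepsilon)\le\zeta^2 .$$
By Lemma 4.3, condition (4) holds at $p+2q<p_*$. This is a contradiction. ∎

**Proof of Theorem 3.2.** We first show that (4) implies (5). We may remove from $A$ the frequencies with $\rho_\omega=0$. The $A\times A$ block of the projection in Definition 2.6 has norm at most $1$ and the same rank as $F_{A,S}$. Thus $\sum_A\ell_\omega\le\operatorname{rk}_p(A)$ for every $v$.

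Put $d=b^2/\nu\ge\delta$ on $A$. In (4), take $v=d/(w^2\nu)$ on $A$ and let $v\to0$ elsewhere. By the Cauchy–Schwarz inequality,
$$\frac{(\sum_Ad_\omega)^2}{\operatorname{rk}_p(A)}\le\sum_A\frac{d_\omega^2}{\ell_\omega}\le\sum_Ad_\omega+o(1).$$
This proves (5).

Conversely, let $p$ exceed the least solution of (5). Since $\operatorname{rk}_p(A)$ increases strictly with $p$, (5) is strict for nonempty symmetric $A$. The function $\operatorname{rk}_p$ is submodular and invariant under $A\mapsto-A$. Applying (5) to $A\cup-A$ and $A\cap-A$ extends the strict inequality to all nonempty $A$. By polymatroid theory [21], the base polytope of $\operatorname{rk}_p$ contains a vector $z$ with $z_\omega>\delta(\rho_\omega)$ for all $\omega$. Averaging with its reflection makes it even.

The function
$$\psi(u)=\mathbb E\log\det\big(F_S^*\operatorname{diag}(e^u)F_S\big)$$
has gradient $\ell(e^u,p)$. By the Cauchy–Binet formula, it differs by a bounded amount from the expected maximal $u$-weight of a row basis of $F_S$. The greedy formula [21] identifies this expectation with the support function of the base polytope. Hence $\psi(u)-\langle z,u\rangle$ is bounded below, and its gradient on the even subspace takes arbitrarily small values. So some $v$ has $\ell(v,p)>\delta$. Choose $\sigma>0$ with $d=b^2/\nu<\ell(v,p)$.

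Take the unbiased family attached to $v$ in Lemma 4.1, and put $T_{\omega\omega'}=\mathbb E|(FM_SF^*)_{\omega\omega'}|^2$. Then $v^\top T=(v/\ell)^\top$, so the nonnegative matrix $T\operatorname{diag}(d)$ has spectral radius below $1$. Define weights by
$$w^2\nu=\sum_{j\ge0}(T\operatorname{diag}d)^j\mathbf 1 .$$
They satisfy $T(w^2b^2)\le w^2\nu$. For $z'$ independent of $S$ with second moment $\operatorname{circ}(w^2b^2)$, this says that $\|M_Sz'-z'\|_\omega\le w_\omega a_\omega$. Lemma 4.1 gives (4). ∎

## 5 Numerical Examples

The following values are derived from the formulas, without simulation. Taking $y=P_Sz/p$ in Lemma 4.1 shows that $(\alpha,\beta)$ is $p$-admissible whenever
$$(1-p)\operatorname{avg}\beta^2\le p\min_\omega\alpha_\omega^2.\tag{9}$$

**Constant multi-rank.** Let $w\equiv1$ and $\rho_\omega\equiv\rho$. A truncated t-SVD of a Gaussian tensor, as simulated in [1], is of this kind. Combining (9) with (5) for $A=\mathbb Z_k$ gives $p_*=\delta(\rho)$ for every $n_3$.

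**Small ranks.** Let $w\equiv1$. Taking all $a_\omega$ equal to $(1-\max\tau)/(1+\sqrt\kappa)$ in (2) and (9), and using (5), gives
$$\operatorname{avg}\delta(\rho)\le p_*\le\frac{2(1+\sqrt\kappa+\kappa)\operatorname{avg}\rho}{(1-\max\tau)^2}.$$
The two sides are asymptotically equal as $\max\rho\to0$, by [12]. The threshold then corresponds to
$$(2+o(1))\,\big(n_1+n_2+\sqrt{n_1n_2}\big)\sum_\omega r_\omega$$
entries, however unequal the ranks are.

**Failure of the Gaussian prediction.** Let $l$ divide $k$. Let $\rho_\omega=\rho$ on the multiples of $l$, and let the other slices vanish. For this set of frequencies, (5) gives
$$p_*\ge1-(1-\delta(\rho))^{1/l},$$
which tends to $1$ as $\rho\to1$. On the other hand, $\mathbb E\operatorname{dist}(Z,2K)^2\le(5/l+o(1))km$ for $w\equiv1$. So Gaussian measurements at any rate above $5/l$ suffice [11]. For square slices with $l=10$ and $\rho=0.99$, completion needs more than $60\%$ of the entries, while any Gaussian rate above $50\%$ is enough.

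**Position of the frequencies.** Let $k=6$ and $p=1/2$. Suppose three slices have rank fraction $\rho$ and the others vanish. For the frequencies $\{0,2,4\}$, (5) reduces to $\delta(\rho)\le3/4$. For $\{5,0,1\}$ it reduces to $\delta(\rho)\le27/32$. Between these values, a suitable weighted norm recovers the second tensor, and no fixed weights recover the first.

## 6 Conclusion

We have found the necessary and sufficient sampling rate for TNN completion in the random orthogonal model, and its infimum over all weights. The answer depends on the whole multi-rank and on the arithmetic of the frequencies.

The theorem has limits. The exponent $c$ is small and has not been optimized. The window is additive, so it does not resolve thresholds below $n^{-c}$. It also remains open which deterministic singular vectors share the threshold $p_*$.

## Appendix A: Proof of Proposition 4.1

Put $\theta=n^{-1/2}$. We write $X\prec a$ if $(\mathbb E|X|^j)^{1/j}\le La$ for every fixed $j$ and large $n$, with the exponent in $L$ independent of $j$. Such bounds are preserved by products, conditional expectations and maxima over polynomially many indices.

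Haar measure on a product of groups $U(n_i)$ and $SO(n_i)$ satisfies a logarithmic Sobolev inequality with constant $O(1/\min n_i)$ [22, Ch. 5]. Since $r_\omega<n_1$, the tensor $E$ is an $O(\sqrt n)$-Lipschitz image of such a measure. Tensorization and the moment inequality of [23] give the following fact.

**Fact A.1.** *For every locally Lipschitz function $\mathcal F(E,Z_0,Z,g)$ with values in a Euclidean space, and every $j\ge2$,*
$$\mathbb E|\mathcal F-\mathbb E\mathcal F|^j\le C_{j,\gamma}\,\mathbb E\|d\mathcal F\|_{\rm HS}^j .$$
*The same holds conditionally on $g$, and with further independent Gaussian variables.*

Here $\|d\mathcal F\|_{\rm HS}$ is the Hilbert–Schmidt norm of the Jacobian, with $E$ treated as a free variable. The vector case follows from the scalar case applied to $|\mathcal F-\mathbb E\mathcal F|$, together with the Poincaré inequality in each coordinate.

We also use *sign symmetry*. Changing the signs of rows or columns of $(E,Z_0,Z)$, with $g$ fixed, preserves their law and changes $H$ in the same way.

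Let $\Pi$ range over the orthogonal projections onto the frequency pairs $\{\omega,-\omega\}$. Each has rank at most $2m$, and $f(X)=\sum_\Pi f_\Pi(\Pi X)$.

**Lemma A.1.** *We have $\varepsilon I\preceq\nabla^2f\preceq LI$, and*
$$|\nabla^3f[A,B]|^2\le L\theta^2\sum_\Pi|\Pi A|^2|\Pi B|^2,\qquad\|\nabla^3f[A]\|_{\rm HS}\le L|A| .$$

*Proof.* Up to a constant, one slice contributes $\frac12w\varepsilon n\operatorname{tr}\varphi_0(\mathcal X/(\varepsilon\sqrt n))$ to $N_\varepsilon$. Here $\mathcal X$ is its Hermitian dilation, and $\varphi_0(s)=\sqrt{1+s^2}$ is convex.

The Fourier transform of $\varphi_0''$ decays exponentially. By Duhamel's formula, the second and third derivatives of $\operatorname{tr}\varphi_0$ are therefore integrals of the forms $\operatorname{tr}(O_1AO_2B)$ and $\operatorname{tr}(O_1AO_2BO_3C)$, with $B,C$ in either order. The $O_i$ are unitary and the measures have bounded mass. These forms are bounded by the product of the Frobenius norms. As a bilinear form in $(B,C)$, the second has Hilbert–Schmidt norm $O(\sqrt n\,|A|)$. Rescaling multiplies the two derivatives by $O(\varepsilon^{-1})$ and $O(\varepsilon^{-2}\theta)$. ∎

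**Step 1: First derivatives.** Let $J=(D+\nabla^2f(H))^{-1}$. Differentiating $DH+\nabla f(H)=0$ gives
$$dH=-J\left[(dD)H+\nabla^2N_\varepsilon\,dE+\eta(dE_w+dZ_0)\right].$$
For fixed $g$, the tensors $H$ and $DH$ are thus $L$-Lipschitz. They have conditional mean zero by sign symmetry. By Fact A.1, their coordinates in any fixed orthonormal basis are $\prec1$.

In particular $\|H\|_\infty\prec1$. Since $D$ is $L$-Lipschitz in $g$, the full Jacobians of $H$ and $DH$ have operator norm $\prec1$.

**Step 2: Different tubes interact weakly.** Let $\iota_x$ be the inclusion of the tube $x$, and let $\mathbf e_{xt}$ be the standard basis. By permutation symmetry,
$$\mathbb E\|\Pi J\iota_x\|_{\rm HS}^2=m^{-1}\mathbb E\|\Pi J\|_{\rm HS}^2\le L .$$
We have $dJ=-J(dD+\nabla^3f[dE+dH])J$. By the last bound in Lemma A.1, the gradient of $\|\Pi J\iota_x\|_{\rm HS}$ has norm $\prec1$. Fact A.1 gives $\max_\Pi\|\Pi J\iota_x\|_{\rm HS}\prec1$.

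Consequently, uniformly in the tensor $X$, the map $A\mapsto\iota_x^\top J\nabla^3f[A,X]$ has squared Hilbert–Schmidt norm
$$\sum_t|\nabla^3f[J\mathbf e_{xt},X]|^2\le L\theta^2\max_\Pi\|\Pi J\iota_x\|_{\rm HS}^2\,|X|^2\prec\theta^2|X|^2.\tag{10}$$
For a tube $y\ne x$, the vector $\iota_x^\top J\mathbf e_{yt}$ has mean zero given $g$, by sign symmetry. Apply Fact A.1 conditionally on $g$, and (10) with $X=J\mathbf e_{yt}$. This gives
$$|\iota_x^\top J\mathbf e_{yt}|\prec\theta .\tag{11}$$

**Step 3: The effective noise.** Let $\Gamma_x=J_{xx}^{-1}-D_x$. This is the Schur complement onto the tube $x$ of $D+\nabla^2f(H)$ with the block $D_x$ removed. Hence $\varepsilon I\preceq\Gamma_x\preceq LI$. With $\mathcal V=J\iota_xJ_{xx}^{-1}$,
$$d\Gamma_x=\mathcal V^\top\nabla^3f[dE+dH]\,\mathcal V+\sum_{y\ne x}\sum_t dD_{yt}\,(\mathcal V^\top\mathbf e_{yt})(\mathcal V^\top\mathbf e_{yt})^\top .$$
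The first part has squared Hilbert–Schmidt norm $\prec\theta^2k$, by (10) applied to the $k$ columns of $\mathcal V$. So does the second, because (11) gives
$$\sum_{y\ne x}\sum_t|\mathcal V^\top\mathbf e_{yt}|^4\prec\theta^2\|\mathcal V\|_{\rm HS}^2\le L\theta^2k .$$
Thus $\|\Gamma_x-\Gamma\|_{\rm HS}^2\prec\theta^2k$, where $\Gamma=\mathbb E\Gamma_x$.

By symmetry, $\Gamma$ and $Q=\mathbb E(D_x+\Gamma)^{-1}$ are symmetric circulants that do not depend on $x$. So is $\Lambda=Q^{-1}-\Gamma$, and $0\preceq\Lambda\preceq LI$. Define
$$B=(D+\Gamma)H,\qquad G=Q^{-1}H-B=\Lambda H+\nabla f(H).$$
Then
$$H=QG+QB,\qquad\nabla f(H)=\Gamma QG-\Lambda QB.\tag{12}$$
Direct differentiation gives
$$\frac{\partial B_x}{\partial D_{xt}}=(\Gamma_x-\Gamma)J_{xx}\,\mathbf e_t\,H_{xt}.$$
The Poincaré inequality within the tube $x$ therefore bounds $\Delta_xB_x$. Moreover, $G_x=\xi_xB_x$, where $\xi_x=Q^{-1}(D_x+\Gamma)^{-1}-I$ has mean zero. So $\mathbb E_xG_x=\mathbb E_x[\xi_x\Delta_xB_x]$, and
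$$\mathbb E|\Delta_xB_x|^2+\mathbb E|\mathbb E_xG_x|^2\le L\theta^2k .$$

Call $\omega$ *good* if $\|\Delta_xB_x\|_\omega+\|\mathbb E_xG_x\|_\omega\le\sqrt\theta$. All but a fraction $L\theta$ of the frequencies are good.

Let $G'=\operatorname{circ}((\|G\|_\omega)_\omega)Z$. Its tubes have the same covariance as those of $G$. Define $H'$ by
$$\Lambda H'+\nabla f(H')=G'.$$
This equation separates over frequency pairs. By Step 1 and strong convexity, $G$, $H$, $\nabla f(H)$ and their primed versions have $\|\cdot\|_\omega\le L$ at every frequency.

**Step 4: Comparison with Gaussian noise.** Fix a good pair. In this step $G,G'$ denote their projections onto it, so each tube has at most two real coordinates. For $|s_1|,|s_2|\le\varepsilon/2$ let
$$\varphi(A)=\max_{X=\Pi X}\left\{(1+s_1)\langle A,X\rangle-\tfrac12(\Lambda_\omega+s_2)|X|^2-f_\Pi(X)\right\},$$
where $\Lambda_\omega$ is the eigenvalue of $\Lambda$ on the pair. We claim that
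$$|\mathbb E\varphi(G)-\mathbb E\varphi(G')|\le L\sqrt\theta\,m.\tag{13}$$

The Hessian of $\varphi$ is $(1+s_1)^2(\nabla^2f_\Pi+\Lambda_\omega+s_2)^{-1}$, evaluated at the maximizer. By Lemma A.1, it is bounded by $L$ and is $L\theta$-Lipschitz in operator norm as a function of $(A,E,Z_0)$. Also $\|\nabla^3\varphi[X]\|_{\rm HS}\le L|X|$.

Put
$$G(t)=\sqrt t\,G+\sqrt{1-t}\,G',\qquad\Phi=\nabla^2\varphi(G(t)),\qquad\mathring\Phi=\Phi-\mathbb E\Phi .$$
By sign symmetry, $\mathbb E\Phi$ is block diagonal over tubes. By Fact A.1, every entry of $\mathring\Phi$ is $\prec\theta$. Gaussian integration by parts gives
$$\frac d{dt}\mathbb E\varphi(G(t))=\frac{\mathbb E\langle G,\Psi\rangle}{2\sqrt t},\qquad\Psi=\nabla\varphi(G(t))-\sqrt t\,(\mathbb E\Phi)G .$$

Let a superscript $x$ denote independent resampling of the variables $g$ in the tube $x$. The Jacobian of $G$ has rank at most $2m$, so the Poincaré inequality gives
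$$\sum_x\mathbb E|\Delta_xG|^2\le Lm.\tag{14}$$
By symmetry $\mathbb E|G^x-G|^2\le L$, and Fact A.1 improves this to $|G^x-G|\prec1$. Hence $\|\Phi^x-\Phi\|\prec\theta$, and Taylor's formula gives $|\Delta_x\Psi-\sqrt t\,\mathring\Phi\,\Delta_xG|\prec\theta$.

Now
$$\mathbb E\langle G,\Psi\rangle=\sum_x\mathbb E\langle\mathbb E_xG_x,\Psi_x\rangle+\sum_x\mathbb E\langle G_x,\Delta_x\Psi_x\rangle .$$
The first sum is $O(L\sqrt\theta\,m)$, since the pair is good and $|\Psi|\prec\sqrt m$. Put $a_{xy}=\mathring\Phi_{yx}G_x$. Up to $O(L\theta m)$, the second sum is $\sqrt t$ times
$$\sum_{x,y}\mathbb E\langle a_{xy},\Delta_xG_y\rangle=\sum_{x,y}\mathbb E\langle\Delta_ya_{xy},\Delta_xG_y\rangle+\sum_y\mathbb E\Big\langle\sum_x\Delta_xa_{xy},\ \mathbb E_yG_y\Big\rangle.\tag{15}$$
Here we wrote $G_y=\Delta_yG_y+\mathbb E_yG_y$ and used that the $\Delta_x$ are commuting orthogonal projections in $L^2$.

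For the first term on the right of (15),
$$\sum_x|a_{xy}-a^y_{xy}|^2\le2\max_x\|\mathring\Phi_{yx}\|^2\,|G-G^y|^2+4\|\Phi-\Phi^y\|^2\max_x|G^y_x|^2\prec\theta^2 .$$
By (14) and the Cauchy–Schwarz inequality, that term is $O(L\theta m)$.

For the second term,
$$\mathbb E\Big|\sum_x\Delta_xa_{xy}\Big|^2=\sum_{x,x'}\mathbb E\langle\Delta_{x'}a_{xy},\Delta_xa_{x'y}\rangle\le\sum_{x,x'}\mathbb E|\Delta_{x'}a_{xy}|^2 .$$
By the Poincaré inequality, this is at most the expected squared Hilbert–Schmidt norm of the Jacobian of $(a_{xy})_x$ in $g$. That Jacobian is
$$da_{xy}=\mathring\Phi_{yx}\,dG_x+\sqrt t\,(\nabla^3\varphi[dG])_{yx}G_x .$$
Its Hilbert–Schmidt norm is $\prec1$. Indeed, $\sum_x\|\mathring\Phi_{yx}\|_{\rm HS}^2\le L$, and $\|\nabla^3\varphi[\mathbf e]\|_{\rm HS}\le L$ for the coordinate vectors $\mathbf e$ of the tube $y$. The remaining factors satisfy $\|dG\|\prec1$ and $\max_x|G_x|\prec1$. Since the pair is good, the second term of (15) is $O(L\sqrt\theta\,m)$. Integrating in $t$ proves (13).

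**Step 5: Conclusion.** Both expectations in (13) have second derivatives in $s_1,s_2$ bounded by $Lm$. Difference quotients with step $\theta^{1/4}$ show that their first derivatives at zero, divided by $m$, differ negligibly. So for good $\omega$,
$$(H,G)_\omega\approx(H',G')_\omega,\qquad\|H\|_\omega^2\approx\|H'\|_\omega^2,$$
where $\approx$ allows a negligible error. Together with (13), this gives $\mathbb Ef_\Pi(\Pi H)/m\approx\mathbb Ef_\Pi(\Pi H')/m$. The remaining frequencies form a negligible fraction, and each contributes at most $L$. Since $\nabla f(H)=G-\Lambda H$, and likewise for $H'$, Part 1 follows.

On each pair, the maps $G'\mapsto H'$ and $G'\mapsto\nabla f(H')$ have the positive semidefinite Jacobians $(\nabla^2f+\Lambda_\omega)^{-1}$ and $\nabla^2f(\nabla^2f+\Lambda_\omega)^{-1}$. Gaussian integration by parts gives $\alpha^Z(X')\ge0$.

By (12), $X=C_1G+C_2B$ for circulants of norm at most $L$ with $C_1\succeq0$. For good $\omega$ we have $\|\Delta_xX_x-C_1G_x\|_\omega\approx0$. Therefore
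$$\alpha_\omega(X)\,\alpha^Z_\omega(X')\approx(X',C_1G')_\omega\approx(X,C_1G)_\omega\approx\alpha_\omega(X)^2,$$
$$\alpha^Z_\omega(X')^2+\beta^Z_\omega(X')^2\approx\alpha_\omega(X)^2+\beta_\omega(X)^2 .$$
Since $\alpha^Z_\omega(X')\ge0$, the first relation shows that $(\alpha_\omega(X)-\alpha_\omega^Z(X'))_+$ is negligible. The second then shows the same for $(\beta^Z_\omega(X')-\beta_\omega(X))_+$. At the other frequencies take $e_\omega=L$. This proves Part 2.

Finally, Step 1 shows that the gradient of $\Theta(H)$ has norm $\prec(km)^{-1/2}$. Fact A.1 gives the last assertion. ∎

## Appendix B: Proofs of Lemmas 4.1–4.4

**Proof of Lemma 4.1.** Let $W=\operatorname{circ}(v)$, and let $Q_S$ be the pseudoinverse of $P_SWP_S$. Then $W^{1/2}Q_SW^{1/2}$ is the orthogonal projection onto $W^{1/2}\mathbb R^S$. By shift invariance, $\bar Q:=\mathbb EQ_S=\operatorname{circ}(\ell/v)$.

For $y$ supported on $S$ and any $z'$,
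$$\langle y,Wy\rangle\ge2\langle y,z'\rangle-\langle z',Q_Sz'\rangle .$$
Take $z'=\bar Q^{-1}z$. If $\mathbb E[y\mid z]=z$, we obtain
$$\sum_\omega v_\omega\|y-z\|_\omega^2\ge\sum_\omega v_\omega(1/\ell_\omega-1)\beta_\omega^2.\tag{16}$$
This proves the "if" part. The family $M_S=Q_S\bar Q^{-1}$ is unbiased and satisfies $\mathbb EM_S^\top WM_S=\bar Q^{-1}$. So it attains equality in (16).

For the converse, consider the vectors that dominate $(\|M_Sz-z\|_\omega^2)_\omega$ for some unbiased family. They form a convex set. It is closed, because the $M_Sz$ form a finite-dimensional affine subspace of $L^2$. If $\alpha^2$ were outside this set, some $v\ge0$ would separate it strictly, and so would a nearby $v>0$. The equality case of (16) would then contradict admissibility. ∎

**Proof of Lemma 4.2.** Work in one slice and scale to $w=1$. Let $Y_\sigma$ be the point of $K$ nearest to $\sigma Z$. It is $E$ plus the matrix obtained by truncating the singular values of $\sigma Z^\perp$ at $\sqrt n$.

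The expected spectral distribution of a real or complex Wishart matrix is within $O(n^{-c'})$ of the Marchenko–Pastur law in Kolmogorov distance. This holds uniformly for aspect ratios in $[\gamma^2,1]$ [24, Ch. 8]. The integrands in Definition 2.5 are monotone, and the largest singular value has Gaussian tails. Hence, uniformly in $\sigma$,
$$(Y_\sigma,Z)_\omega=a(\sigma)+O(n^{-c'}),\qquad\|Y_\sigma\|_\omega^2=\nu(\sigma)+O(n^{-c'}).$$
This proves Part 1.

For Part 2 write $\alpha=\alpha^Z_\omega(Y)$ and $\beta=\beta^Z_\omega(Y)$, so that $\alpha^2+\beta^2\le1$. Replacing $Z$ by $-Z$, we may assume $\alpha\ge0$. Since $|Y-\sigma Z|\ge|Y_\sigma-\sigma Z|$ on the slice,
$$\nu(\sigma)+2\sigma(\alpha-a(\sigma))\le\alpha^2+\beta^2+(1+\sigma)\lambda,\qquad\lambda=O(n^{-c'}).$$
Take the largest $\sigma\le\lambda^{-1/2}$ with $a(\sigma)\le\alpha$. Either $a(\sigma)=\alpha$ or $\sigma=\lambda^{-1/2}$. In both cases $\alpha-a=O(\sqrt\lambda)$ and $\nu\le\alpha^2+\beta^2+2\sqrt\lambda$. So $b^2\le\beta^2+O(\sqrt\lambda)$. ∎

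**Proof of Lemma 4.3.** Put $a_0=\gamma^2/2\le(1-\tau)/2$ and $\lambda=a_0^2q^3/50$. Then $\zeta=\lambda a_0^2q^2/4$. Write $a,b$ for the values at $\sigma$. Choose the smallest $\sigma'$ for which $\tilde a=a(\sigma')$ satisfies
$$\tilde a^2=(1-\lambda)^2a^2+\lambda a_0^2 .$$
This is possible since $\tilde a\le\max(a,a_0)$. Also $w\tilde a\ge\zeta$.

We check that $b(\sigma')\le b+\lambda$. We have $d\nu=2\sigma\,da$ and $a\le\sigma$, so $b$ is a nondecreasing function of $a$. This settles the case $a\ge a_0$. If $a<a_0$, formula (2) applies to both values. Since $\tau\le2\rho$, it shows that $b$ is $(1-\tau)^{-1}$-Lipschitz in $a^2$, which settles this case too.

Replace $\beta$ by $\min(\beta,wb)$. Let $u$ be a standard Gaussian vector, let $z=\operatorname{circ}(\beta)u$, and take $y=M_Sz$ from Lemma 4.1. Put $\chi=\min(1,wa/\alpha)$, with $\chi=1$ where $\alpha=0$. Define
$$z'=\operatorname{circ}(wb+2\lambda)u,\qquad r=z'-(1-\lambda)z-(1-\lambda)\operatorname{circ}(1-\chi)(y-z).$$
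Then $\|r\|_\omega\le2e_\omega+3\lambda$, so $\mathbb E|r|^2\le25\lambda^2k$.

Let $S'$ be an independent sample at rate $q$, and let $y'=(1-\lambda)y+P_{S'}r/q$. This vector is supported on $S\cup S'$, and
$$y'-z'=(1-\lambda)\operatorname{circ}(\chi)(y-z)+(P_{S'}/q-I)r .$$
Hence $\mathbb E[y'\mid z']=z'$. Given $(u,S)$, the last term has independent centered coordinates. Since all entries of $F$ have modulus $k^{-1/2}$, at every frequency
$$\|y'-z'\|_\omega^2\le(1-\lambda)^2w_\omega^2a_\omega^2+25\lambda^2/q\le w_\omega^2\tilde a_\omega^2-2\zeta\le(w_\omega\tilde a_\omega-\zeta)^2 .$$
Since $wb+2\lambda\ge wb(\sigma')+\zeta$, Lemma 4.1 completes the proof. ∎

**Proof of Lemma 4.4.** We have $\|A\|_\circ\le1$, and the first expression equals $E_w+A^\perp\in K$.

For a matrix $Y$ with $\|Y\|\le1$ and orthonormal $r$-frames $U,V$,
$$|Y-Y^\perp-UV^*|^2\le|U^*Y-V^*|^2+|YV-U|^2\le4\big(r-\operatorname{Re}\operatorname{tr}U^*YV\big).$$
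Summing over the slices gives $|A-A^\perp-E_w|^2\le4(N(E)-\langle A,E\rangle)$.

The inequality $s^2/\sqrt{s^2+t^2}\ge\sqrt{s^2+t^2}-t$ for $t>0$ gives $\langle A,E+X\rangle\ge N_\varepsilon(E+X)-\varepsilon km$. Hence
$$N(E)-\langle A,E\rangle+\frac\varepsilon2|X|^2\le km\,(\Theta(X)+\varepsilon).$$
The two bounds imply the claim. ∎

## Appendix C: Proof of Proposition 4.2

Choose a constant $j_0$ with $\varepsilon^{j_0/4}nkm\le1$. Let $\Omega_0,\dots,\Omega_{j_0}$ be independent samples at rate $q'=q/(j_0+1)$. We may couple the samples so that $\Omega$ contains all of them and $\Omega^+$. In Steps 1 and 2, the exceptional events have probability smaller than any fixed power of $1/n$.

**Step 1: A residual with small slices.** Let $R=R(H)$. By Lemma 4.4,
$$\nabla f(H)=(1+\eta)E_w+\eta Z_0+W+R,\qquad W=W^\perp,\quad\|W\|_\circ\le1,$$
and $\mathbb E|R|^2\le24\varepsilon km$.

The Jacobian of $R$ has operator norm $\prec1$. To see this, write $U_\omega U_\omega^*=\widehat E_\omega\widehat E_\omega^*/n$, and likewise for $V_\omega$. Then use $\|\widehat A_\omega\|\le\sqrt n$ and Step 1 of Appendix A. By permutation symmetry and Fact A.1, every horizontal and lateral slice of $R$ has Frobenius norm $O(\sqrt{\varepsilon nk})$.

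**Step 2: A residual with small entries.** Let $X$ equal $(1-1/q')R$ on $\Omega_0$ and $R$ elsewhere. Given $E$ and $R$, its entries are independent and centered. The matrix Bernstein inequality [25] gives
$$\|X\|_\circ=O\big(\sqrt\varepsilon\,q^{-2}\log^2n\big).$$

Define the centered matrix $\mathring U_\omega=(I-U_\omega U_\omega^*)/(1-r_\omega/n_1)-I$, and similarly $\mathring V_\omega$. Let $W'$ have slices $(I+\mathring U_\omega)\widehat X_\omega(I+\mathring V_\omega)$. Then $W'=W'^\perp$ and $\|W'\|_\circ\le\eta/3$.

The coefficient of $X_{i'j't'}$ in $(W'-X)_{ijt}$ is
$$\frac1k\sum_\omega e^{2\pi\mathrm i\omega(t-t')/k}\left[(\mathring U_\omega)_{ii'}1_{j=j'}+1_{i=i'}(\mathring V_\omega)_{j'j}+(\mathring U_\omega)_{ii'}(\mathring V_\omega)_{j'j}\right].$$
The entries of $\mathring U_\omega$ and $\mathring V_\omega$ are centered and sub-Gaussian at scale $n^{-1/2}$. These matrices are independent apart from conjugate symmetry. By Bernstein's inequality, the three averages are at most $(nk)^{-1/2}$, $(nk)^{-1/2}$ and $(n^2k)^{-1/2}$, up to powers of $\log n$.

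Step 1 and Hoeffding's inequality now bound $\|X-W'\|_\infty$ by $\sqrt\varepsilon/q'$ times a power of $\log n$. This is at most $\varepsilon^{1/3}$.

Let $\mathcal N$ be the space of tensors vanishing on $\Omega^+\cup\Omega_0$. For $h\in\mathcal N$ we have $\langle\nabla f(H),h\rangle=0$ and $\langle R,h\rangle=\langle X,h\rangle$. Hence
$$|\langle(1+\eta)E_w+\eta Z_0,h\rangle|\le(1+\eta/3)N(h^\perp)+\varepsilon^{1/3}\|h\|_1 .$$
The same event with $-Z_0$ has the same probability. On the intersection, for all $h\in\mathcal N$,
$$(1+\eta)|\langle E_w,h\rangle|+\eta|\langle Z_0,h\rangle|\le(1+\eta/3)N(h^\perp)+\varepsilon^{1/3}\|h\|_1.\tag{17}$$

**Step 3: Removing the residual.** Define the seminorm
$$[X]=\sup\big\{\langle X,h\rangle:\ h\in\mathcal N,\ N(h^\perp)+\varepsilon^{1/3}\|h\|_1\le1\big\}.$$
Inequality (17) and the crude bound $[X]\le\varepsilon^{-1/3}\|X\|_\infty$ give $\mathbb E[Z_0]\le3/\eta$. Therefore, with probability $1-q-o(q)$, the data $(E,\Omega^+,\Omega_0)$ have two properties: (17) holds without its $Z_0$ term, and the conditional mean of $[Z_0]$ is at most $3/(\eta q)$. Fix such data.

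Suppose $\widetilde X$ has independent centered entries bounded by $1/q'$. Symmetrization, the contraction principle and comparison with Gaussians [26, Chs. 4, 6] give
$$\mathbb E[\widetilde X]\le\frac3{q'}\,\mathbb E[Z_0]\le\mu:=\frac9{\eta qq'}=O(q^{-7}).$$

Let $\mathcal B_j$ consist of those $h\in\mathcal N$ that vanish on $\Omega_1,\dots,\Omega_j$ and satisfy $N(h^\perp)\le1$ and $\|h\|_1\le nkm$. Put
$$u_j=\sup_{\|X\|_\infty\le1}\ \mathbb E\sup_{h\in\mathcal B_j}\langle X,h\rangle .$$
On $\mathcal B_j$ we may replace $X$ by the tensor $\widetilde X$ that equals $(1-1/q')X$ on $\Omega_j$ and $X$ elsewhere. By the Hahn–Banach theorem, there is $X'$ with
$$\langle\widetilde X,h\rangle\le[\widetilde X]\,N(h^\perp)+\langle X',h\rangle\quad\text{on }\mathcal N,\qquad\|X'\|_\infty\le\varepsilon^{1/3}[\widetilde X].$$
This $X'$ is independent of $\mathcal B_{j-1}\supset\mathcal B_j$. Thus
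$$u_j\le\mu(1+\varepsilon^{1/3}u_{j-1})\le\mu+\varepsilon^{1/4}u_{j-1}.$$
Since $u_0\le nkm$, we obtain $u_{j_0}\le3\mu$.

Applying this to each basis tensor gives $\mathbb E\sup_{\mathcal B_{j_0}}\|h\|_1\le3\mu km$. So with probability $1-o(q)$, the constraint $\|h\|_1\le nkm$ is never attained on $\mathcal B_{j_0}$. By scaling, every nonzero $h$ vanishing on $\Omega$ then satisfies $h^\perp\ne0$ and $h/N(h^\perp)\in\mathcal B_{j_0}$.

Finally, (17) and the Hahn–Banach theorem give a tensor $X''$, depending only on the fixed data, with $\|X''\|_\infty\le\varepsilon^{1/3}$ and
$$-(1+\eta)\langle E_w,h\rangle\le(1+\eta/3)N(h^\perp)+\langle X'',h\rangle\quad\text{on }\mathcal N .$$
By Markov's inequality, $\sup_{\mathcal B_{j_0}}\langle X'',h\rangle\le\eta/3$ except with probability $9\mu\varepsilon^{1/3}/\eta=o(q)$.

With probability at least $1-2q$, every nonzero $h$ vanishing on $\Omega$ therefore satisfies
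$$\langle E_w,h\rangle+N(h^\perp)\ge\frac{\eta}{3(1+\eta)}\,N(h^\perp)>0 .$$
By (1), $\mathcal M$ is the unique minimizer of (3). ∎
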